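# ON THE CONVERGENCE OF THE SURROGATE FUNCTIONAL METHOD FOR A NON-CONVEX SPARSITY PENALTY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramlau and Zarzer minimize a Tikhonov functional with an $\ell_p$-penalty, $0<p<1$, by passing to an $\ell_q$-penalty with $1<q\le 2$, $2p<q$, and applying surrogate functionals. We give a short, self-contained proof of their main theorem. The forward operator on $\ell_2$ is assumed to be weak-to-norm sequentially continuous, with a derivative that is Lipschitz on bounded sets. For a starting value in $\ell_q$ and a sufficiently large surrogate constant, every subsequence of the iterates has a subsequence converging in $\ell_q$ to a critical point of the transformed functional. Global and local minimizers carry over to the original functional. An example shows that convergence has to be understood in this sense: under the hypotheses of the original theorem, the whole sequence may fail to converge.

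**Key words.** sparsity, surrogate functional, superposition operator, nonlinear inverse problem

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction.

Let a possibly nonlinear, ill-posed equation $\mathcal F(x)=y$ with $\mathcal F:\ell_2\to\ell_2$ be given, and suppose that only noisy data $y^\delta\in\ell_2$ are known. Sparse approximate solutions can be sought as minimizers of

$$J_{\alpha,p}(u)=\|\mathcal F(u)-y^\delta\|^2+\alpha\|u\|_p^p,\qquad \alpha>0,\quad 0<p<1. \tag{1.1}$$

The penalty in (1.1) is neither convex nor differentiable.

For convex penalties and linear operators, Daubechies, Defrise, and De Mol [5] analyzed the minimization by surrogate functionals. Ramlau and Teschke [12, 13] and Ramlau [11] extended the method to nonlinear operators. Related gradient type methods are studied in [2, 8], and a direct thresholding method for non-convex penalties in [3]. Zarzer [16] used a componentwise substitution to turn (1.1) into a functional with an $\ell_q$-penalty. Ramlau and Zarzer [14] combined this substitution with surrogate functionals. Their main result [14, Theorem 5.1] makes three assertions for $1<q\le2$ and $2p<q$: the transformed operator inherits the regularity of $\mathcal F$, the iterates converge to a critical point of the transformed functional, and minimizers of that functional yield minimizers of (1.1).

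The proof in [14] uses duality mappings, Hölder estimates for integral remainders, and a separate analysis of the adjoint derivative. For the convergence of the iteration it then refers to the theory in [11]. We prove all three assertions, including the part taken from [11], using only elementary calculus and weak compactness in $\ell_2$. Three observations shorten the argument.

1. As $q/p>2$, the scalar substitution is of class $C^2$. Taylor's formula therefore gives all the required estimates.
2. The weak-to-norm continuity of the derivative follows from that of the operator. The corresponding hypothesis [14, (4.2)] is not needed.
3. Minimizing the surrogate functional over a fixed ball gives descent at once, and descent keeps the iterates off the boundary. Testing the optimality condition with the iterate itself then turns weak convergence into norm convergence. No analysis of shrinkage operators enters this step.

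Two points in the wording of [14] require care. First, convergence of the *whole* sequence of iterates is false under the stated hypotheses, as we show by an example. What we prove is that every subsequence has a subsequence converging in $\ell_q$ to a critical point, and that the whole sequence converges if one of these limits is isolated. Second, the surrogate functional can be unbounded below on $\ell_2$, even for linear $\mathcal F$. The iterates of [14] are computed by an inner fixed point iteration, and we show that they are exactly our minimizers over the ball.

The individual tools are known. The descent estimate goes back to [5], and the inner iteration and the form of the condition on the surrogate constant to [11, 12, 13]. The second observation is a case of a classical principle for uniformly differentiable maps [6, 10]. A componentwise treatment of a smoothed superposition operator, close to ours, appears in [7]. The testing argument is the usual way of verifying a Palais–Smale condition, and the argument for isolated limits is due to Ostrowski [9].

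Section 2 introduces the transformation and relates the minimizers of the two functionals. Sections 3 and 4 treat the superposition operator and the transformed forward operator. The main theorem is proved in Section 5. Section 6 contains the example, which is not needed for the proof.

All spaces are real. Norms, inner products, adjoints, boundedness, and weak convergence refer to $\ell_2$ unless indicated otherwise. Components carry the subscript $k$, iterates carry superscripts, and $e_k$ is the $k$th unit vector. We recall that $\|x\|\le\|x\|_q\le\|x\|_p$, and that a sequence converges weakly in $\ell_2$ precisely when it is bounded and converges componentwise. From now on,

$$0<p<1<q\le2,\qquad 2p<q,\qquad \alpha>0. \tag{1.2}$$

## 2. The transformed Tikhonov functional.

We use the substitution from [14, 16].

**DEFINITION 2.1.** *Let $\eta(t)=\operatorname{sgn}(t)|t|^{q/p}$. We set $\mathcal N(x)=\mathcal N_{p,q}(x)=\{\eta(x_k)\}_{k\in\mathbb N}$, $\mathcal G=\mathcal F\circ\mathcal N$, and*

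$$\tilde J(x)=\tilde J_{\alpha,q}(x)=\|\mathcal G(x)-y^\delta\|^2+\alpha\|x\|_q^q .$$

The functionals $J_{\alpha,p}$ and $\tilde J$ take the value $+\infty$ outside $\ell_p$ and $\ell_q$, respectively. Since $\eta$ is a homeomorphism of $\mathbb R$ and $\|\mathcal N(x)\|_p^p=\|x\|_q^q$, the map $\mathcal N:\ell_q\to\ell_p$ is a bijection with

$$J_{\alpha,p}(\mathcal N(x))=\tilde J(x). \tag{2.1}$$

The classical Radon–Riesz property will be used twice, in the following form.

**LEMMA 2.2.** *If $x_n\to x$ componentwise and $\limsup_n\|x_n\|_q\le\|x\|_q<\infty$, then $\|x_n-x\|_q\to0$.*

*Proof.* Fatou's lemma, applied to the nonnegative terms $2^q(|x_{n,k}|^q+|x_k|^q)-|x_{n,k}-x_k|^q$, gives $2^{q+1}\|x\|_q^q\le2^{q+1}\|x\|_q^q-\limsup_n\|x_n-x\|_q^q$. ☐

**PROPOSITION 2.3.** *Let $\mathcal F$ be continuous, $x\in\ell_q$, and $u=\mathcal N(x)$. If $x$ is a global minimizer of $\tilde J$, then $u$ is a global minimizer of $J_{\alpha,p}$. If $x$ is a local minimizer with respect to $\ell_q$ or $\ell_2$, then $u$ is a local minimizer with respect to both $\ell_p$ and $\ell_2$.*

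*Proof.* The global statement follows from (2.1). If the local conclusion fails, there are $u_n=\mathcal N(x_n)\in\ell_p$ with $\|u_n-u\|\to0$ and $\tilde J(x_n)<\tilde J(x)$. Then $x_n\to x$ componentwise. Moreover, $\mathcal F(u_n)\to\mathcal F(u)$ forces $\limsup_n\|x_n\|_q\le\|x\|_q$. By Lemma 2.2, $x_n\to x$ in $\ell_q$ and hence in $\ell_2$, so $x$ is not a local minimizer in either norm. ☐

## 3. Regularity of the operator $\mathcal N_{p,q}$.

The condition $2p<q$ is used at this point.

**PROPOSITION 3.1.** *The operator $\mathcal N:\ell_2\to\ell_2$ is weakly sequentially continuous and Fréchet differentiable. Both $\mathcal N$ and $\mathcal N'$ are Lipschitz on bounded sets.*

*Proof.* We have $\eta\in C^2(\mathbb R)$ and $\eta(0)=0$. If $\|x\|,\|z\|\le\rho$, all components of $x$ and $z$ lie in $[-\rho,\rho]$, where $|\eta'|$ and $|\eta''|$ are bounded by some $K$. Put $D(x)=\operatorname{diag}(\eta'(x_k))$. The mean value theorem and Taylor's formula, applied in each component, give

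$$\|\mathcal N(z)-\mathcal N(x)\|\le K\|z-x\|,\qquad \|D(z)-D(x)\|\le K\|z-x\|,$$

$$\|\mathcal N(z)-\mathcal N(x)-D(x)(z-x)\|\le K\|z-x\|_4^2\le K\|z-x\|^2 .$$

Thus $\mathcal N'=D$, and the Lipschitz bounds hold. As $\mathcal N$ preserves boundedness and componentwise convergence, it preserves weak convergence. ☐

## 4. Regularity of the operator $\mathcal G$.

As in [14, Theorem 5.1], we consider a Fréchet differentiable operator $\mathcal F:\ell_2\to\ell_2$. We assume that

$$u_n,u\in\ell_p,\quad u_n\rightharpoonup u\quad\Longrightarrow\quad\mathcal F(u_n)\to\mathcal F(u), \tag{4.1}$$

$$\mathcal F'\text{ is Lipschitz on bounded sets.} \tag{4.2}$$

These are the conditions (4.1) and (4.3) of [14]. We do not need to assume its two remaining hypotheses, which are weak closedness and the convergence of $\mathcal F'(u_n)^*z$.

**PROPOSITION 4.1.** *Under (4.1) and (4.2), $\mathcal G$ is Fréchet differentiable, and $\mathcal G$ and $\mathcal G'$ are Lipschitz on bounded sets. Moreover,*

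$$x_n\rightharpoonup x\quad\Longrightarrow\quad\mathcal G(x_n)\to\mathcal G(x)\quad\text{and}\quad\|\mathcal G'(x_n)-\mathcal G'(x)\|\to0. \tag{4.3}$$

*Proof.* By (4.2), $\mathcal F$ is also Lipschitz on bounded sets. This property is stable under composition and products. The first assertion therefore follows from Proposition 3.1 and the chain rule $\mathcal G'(x)=\mathcal F'(\mathcal N(x))\mathcal N'(x)$.

Next, (4.1) extends by density to all sequences $u_n\rightharpoonup u$ in $\ell_2$. Indeed, take finitely supported $v$ and $w_n$ with $\|v-u\|\le\varepsilon\le1$ and $\|w_n-(u_n-u)\|\le1/n$. Then $\mathcal F(v+w_n)\to\mathcal F(v)$ by (4.1). Hence $\limsup_n\|\mathcal F(u_n)-\mathcal F(u)\|\le2K\varepsilon$, with a Lipschitz constant $K$ independent of $\varepsilon$. Together with Proposition 3.1, this proves the first limit in (4.3).

For the second limit, it suffices to show that $(\mathcal G'(x_n)-\mathcal G'(x))h_n\to0$ for arbitrary unit vectors $h_n$. By passing to subsequences, we may assume that $h_n\rightharpoonup h$. Let $L$ be a Lipschitz constant of $\mathcal G'$ on a sufficiently large ball. For $0<t\le1$, Taylor's formula at $x_n$ and at $x$ gives

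$$t\|(\mathcal G'(x_n)-\mathcal G'(x))h_n\|\le\|\mathcal G(x_n+th_n)-\mathcal G(x+th_n)\|+\|\mathcal G(x_n)-\mathcal G(x)\|+Lt^2 .$$

Both $x_n+th_n$ and $x+th_n$ converge weakly to $x+th$, so the two norms on the right tend to zero. Divide by $t$, let $n\to\infty$, and then let $t\to0$. ☐

## 5. Convergence of the surrogate functional method.

Put $\Psi(x)=\{\tfrac{\alpha q}{2}\operatorname{sgn}(x_k)|x_k|^{q-1}\}_{k\in\mathbb N}$. A point $x\in\ell_q$ is *critical* for $\tilde J$ if the derivative of $\tilde J:\ell_q\to\mathbb R$ vanishes there, that is, if

$$\Psi(x)=\mathcal G'(x)^*(y^\delta-\mathcal G(x)). \tag{5.1}$$

The surrogate functional is

$$\tilde J^s(x,a)=\tilde J(x)+C\|x-a\|^2-\|\mathcal G(x)-\mathcal G(a)\|^2 .$$

Fix a starting value $x^0\in\ell_q$ and let $r=(\tilde J(x^0)/\alpha)^{1/q}$, so that

$$\tilde J(x)\le\tilde J(x^0)\quad\Longrightarrow\quad\|x\|\le r. \tag{5.2}$$

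Let $B\subset\ell_2$ be a closed ball about $0$ of radius greater than $3r$, and let $M$ and $L$ be Lipschitz constants of $\mathcal G$ and $\mathcal G'$ on $B$. If both maps are globally Lipschitz, $B=\ell_2$ is also allowed. The requirement in [14] that $C$ be large enough takes the explicit form

$$C>\max\{M^2,\;L\tilde J(x^0)^{1/2}\}, \tag{5.3}$$

and the iteration is

$$x^{n+1}=\operatorname*{argmin}_{x\in B}\tilde J^s(x,x^n). \tag{5.4}$$

In [14], the new iterate is computed as the limit of

$$x^{n,l+1}=\Phi_q^{-1}\Big(x^n+\tfrac1C\,\mathcal G'(x^{n,l})^*(y^\delta-\mathcal G(x^n))\Big),\qquad x^{n,0}=x^n, \tag{5.5}$$

where $\Phi_q=\mathcal I+\Psi/C$ acts componentwise. (The coefficient in $\Phi_q$ is printed there as $\alpha q/C$; differentiating $\tilde J^s$ gives $\alpha q/(2C)$.) Note that (5.5) does not involve $B$.

**THEOREM 5.1.** *Assume (1.2), and let $\mathcal F:\ell_2\to\ell_2$ be Fréchet differentiable with (4.1) and (4.2). Let $x^0\in\ell_q$, and let $C$ satisfy (5.3).*

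*(i) The operator $\mathcal G$ is Fréchet differentiable, and $\mathcal G'$ is Lipschitz on bounded sets. If $x_n\rightharpoonup x$, then $\mathcal G(x_n)\to\mathcal G(x)$ and $\mathcal G'(x_n)^*z\to\mathcal G'(x)^*z$ for all $z\in\ell_2$.*

*(ii) The minimizer in (5.4) exists, is unique, and is the limit of (5.5). The values $\tilde J(x^n)$ are nonincreasing.*

*(iii) Every subsequence of $\{x^n\}$ has a subsequence that converges in $\ell_q$, and hence in $\ell_2$, to a critical point of $\tilde J$. If the set of these limits has an isolated point, the whole sequence converges to it in $\ell_q$.*

*(iv) If such a limit $x_\alpha^\delta$ is a global (local) minimizer of $\tilde J$, then $\mathcal N(x_\alpha^\delta)$ is a global (local) minimizer of $J_{\alpha,p}$.*

*Proof.* Parts (i) and (iv) follow from Propositions 4.1 and 2.3.

(ii) Suppose inductively that $\tilde J(x^n)\le\tilde J(x^0)$, so that $x^n\in B$. On $B$ we have $\tilde J^s(x,x^n)\ge\tilde J(x)+(C-M^2)\|x-x^n\|^2$. The functional $\tilde J^s(\cdot,x^n)$ is thus coercive on $B$, and it is weakly sequentially lower semicontinuous by (4.3) and Fatou's lemma. Hence it has a minimizer on $B$. Let $x^{n+1}$ be any such minimizer. Comparison with $\tilde J^s(x^n,x^n)=\tilde J(x^n)$ gives

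$$\tilde J(x^{n+1})+(C-M^2)\|x^{n+1}-x^n\|^2\le\tilde J(x^n). \tag{5.6}$$

By (5.2), $\|x^{n+1}\|\le r$, so $x^{n+1}$ is an interior point of $B$. The derivative of $\tilde J^s(\cdot,x^n)$ in each direction $e_k$ therefore vanishes there:

$$\Psi(x^{n+1})=\mathcal G'(x^{n+1})^*(y^\delta-\mathcal G(x^n))-C(x^{n+1}-x^n). \tag{5.7}$$

This says that $x^{n+1}$ is a fixed point of the map iterated in (5.5). As $\Psi$ is increasing in each component, $\Phi_q^{-1}$ is nonexpansive. The iterated map thus has Lipschitz constant at most $L\tilde J(x^0)^{1/2}/C<1$ on $B$. The closed ball of radius $2r$ about $x^{n+1}$ lies in $B$, so it is mapped into itself, and it contains $x^n$. Hence (5.5) converges to $x^{n+1}$, which also proves uniqueness.

(iii) Summing (5.6) shows that $\|x^{n+1}-x^n\|\to0$. The iterates are bounded, so every subsequence has a further subsequence along which $x^n\rightharpoonup x$, and then also $x^{n-1}\rightharpoonup x$. By (5.7) and (4.3), along this subsequence

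$$\Psi(x^n)\to\mathcal G'(x)^*(y^\delta-\mathcal G(x))\quad\text{in the norm of }\ell_2 .$$

The componentwise limit of $\Psi(x^n)$ is $\Psi(x)$, so (5.1) holds. Pairing the norm convergent sequence $\Psi(x^n)$ with the weakly convergent sequence $x^n$ yields

$$\tfrac{\alpha q}{2}\|x^n\|_q^q=\langle\Psi(x^n),x^n\rangle\to\langle\Psi(x),x\rangle=\tfrac{\alpha q}{2}\|x\|_q^q .$$

Thus $x\in\ell_q$, and $x^n\to x$ in $\ell_q$ along the subsequence by Lemma 2.2.

Finally, suppose that no other limit lies within distance $2\varepsilon$ of the limit $x$. If $\|x^n-x\|>\varepsilon$ infinitely often, then, since the steps tend to zero, infinitely many iterates satisfy $\varepsilon\le\|x^n-x\|\le2\varepsilon$. They would produce another limit within that distance. Hence $\|x^n-x\|\le\varepsilon$ for large $n$. So $x$ is the only limit, and the whole sequence converges to it in $\ell_q$. ☐

**REMARK 5.2.** Suppose that $\tilde J^s(\cdot,x^n)$ has a minimizer over all of $\ell_2$ that does not increase $\tilde J$. By (5.2), this point lies in $B$ and hence equals $x^{n+1}$. In general, however, no unrestricted minimizer exists. Let $\mathcal F=\mathcal A$ be linear and compact, and suppose that $w=\mathcal A^*(\mathcal G(x^n)-y^\delta)$ has a component $w_k\ne0$. Then

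$$\tilde J^s(te_k,x^n)=2w_k\operatorname{sgn}(t)|t|^{q/p}+O(t^2)\qquad\text{as }|t|\to\infty,$$

which is unbounded below for every $C$. The minimization in [14, (5.2)] must therefore be read locally, as in (5.4) or, equivalently, (5.5).

## 6. An example with non-convergent iterates.

We now show that the passage to subsequences in Theorem 5.1 cannot be avoided. The construction adapts the spiral, or "Mexican hat", functions known for gradient descent [1, 4]. For a recent example concerning a different algorithm, see [15].

**PROPOSITION 6.1.** *Assume (1.2) and let $y^\delta=0$. There are an operator $\mathcal F$ satisfying all hypotheses of [14, Theorem 5.1] and a starting value $x^0\in\ell_q$ such that, for every sufficiently large $C$, the iterates (5.4) do not converge, even weakly. Here $\mathcal G$ and $\mathcal G'$ are globally Lipschitz, so one may take $B=\ell_2$.*

*Proof.* Identify $\mathbb R^2$ with the span of $e_1,e_2$, and let $P$ be the orthogonal projection onto it. In the coordinates $x=(3,3)+(1+s)(\cos\varphi,\sin\varphi)$, $s\ge-1$, define

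$$h(x)=\begin{cases}s^5\big(2+\sin(\varphi+1/s)\big),&s>0,\\ 0,&s\le0.\end{cases}$$

As $s\downarrow0$, the first derivatives of $h$ are $O(s^3)$ and the second derivatives are $O(s)$. Thus $h\in C^2(\mathbb R^2)$, and $\|\nabla h\|\le Ks^3$ for $0<s\le1$ with some $K$. There is no critical point with $s>0$, since $\partial_\varphi h=0$ implies $\partial_sh=5h/s>0$ there.

The disc $\Omega=\{s\le1\}$ lies in the open positive quadrant. Choose $c>\alpha\max_\Omega\|x\|_q^q$. A smooth cutoff provides a $C^2$-function $g$, compactly supported in that quadrant, with $g=(c+h-\alpha\|\cdot\|_q^q)^{1/2}$ on $\Omega$. Set

$$\mathcal F(u)=g(\mathcal N^{-1}(Pu))\,e_1 .$$

Since $\mathcal N$ is a diffeomorphism of the quadrant, $\mathcal F$ is given by a compactly supported $C^2$-function of two components. Hence $\mathcal F$ and $\mathcal F'$ are globally Lipschitz and map weakly convergent sequences to norm convergent ones, which implies all hypotheses of [14, Theorem 5.1]. The same properties hold for $\mathcal G(x)=g(Px)e_1$, and $\tilde J=c+h$ on $\Omega$.

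Start at a point $x^0\in\mathbb R^2$ with $s=1/4$. By (5.7), all iterates lie in $\mathbb R^2$. Denote their coordinates by $s_n,\varphi_n$. We claim that, for all $n$,

$$0<s_n\le\tfrac12,\qquad|s_{n+1}-s_n|\le s_n^3. \tag{6.1}$$

Assume the first statement for some $n$, and put $d=x^{n+1}-x^n$. Equation (5.7) becomes

$$Cd+\Psi(x^{n+1})-\Psi(x^n)=-\tfrac12\nabla h(x^n)-(\mathcal G'(x^{n+1})-\mathcal G'(x^n))^*\mathcal G(x^n).$$

Taking the inner product with $d$ and using the monotonicity of $\Psi$, we obtain $(C-L\tilde J(x^0)^{1/2})\|d\|\le Ks_n^3$. If $C$ satisfies (5.3) and $C\ge L\tilde J(x^0)^{1/2}+K$, this gives the second statement in (6.1), and in particular $0<s_{n+1}<1$. Descent now yields

$$s_{n+1}^5\le h(x^{n+1})\le h(x^0)\le3\cdot4^{-5}<2^{-5},$$

which completes the induction.

Suppose that $x^n$ converges weakly, and hence in $\mathbb R^2$. Its limit is critical by Theorem 5.1, so $s_n\to0$, and the angles $\varphi_n$ can be chosen to converge. By (6.1), $|1/s_{n+1}-1/s_n|\le2s_n$. The phases $\theta_n=\varphi_n+1/s_n$ therefore tend to infinity with increments tending to zero.

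Let $m_j\le n_j$ be the first indices at which $\theta_n$ exceeds $2\pi j-\pi/2$ and $2\pi j+\pi/2$, respectively. As $j\to\infty$, we have $\sin\theta_{m_j}\to-1$, $\sin\theta_{n_j}\to1$, and $s_{n_j}/s_{m_j}\to1$. Consequently $h(x^{n_j})/h(x^{m_j})\to3$. This is impossible, because $h(x^n)=\tilde J(x^n)-c$ is positive and nonincreasing. ☐
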